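# Learning the Common Eigenfunctions in Eigen-Adjusted Functional Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigen-adjusted functional principal component analysis (FPCA) summarizes a covariate-dependent covariance function by common eigenfunctions and covariate-specific eigenvalues. Its theory assumes that the model is exact and that the pooled eigenvalues are separated. We remove both assumptions and determine, up to constant factors, the minimax rate for three problems: finding the best common eigenfunctions, measuring the distance to the model, and testing the model. With $n$ subjects, $N\ge2$ noisy observations per subject, $p$ covariates, and smoothness $\alpha$ in time and $\beta$ in the covariates, all three have the rate
$$n^{-2/(4+p/\beta)}\ \vee\ (nN^2)^{-2/(4+3/\alpha+p/\beta)}.$$
This holds for every $N$, over a range of smoothness that includes twice differentiable covariances with $p\le3$. The rate is faster than the usual smoothing rates for the covariance itself. It is attained by a split-sample criterion that estimates the approximation error of all orthonormal bases simultaneously.

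## 1 INTRODUCTION

FPCA is the standard way to reduce the dimension of functional and longitudinal data (Yao et al., 2005; Hall et al., 2006). Covariates may enter through the mean alone (Chiou et al., 2003) or through the whole covariance (Cardot, 2007; Jiang and Wang, 2010). Jiang et al. (2022) proposed an intermediate model, in which covariates change the eigenvalues but not the eigenfunctions. The eigenfunctions then form a reference frame in which covariances can be compared and clustered.

Jiang et al. take this frame from the pooled covariance. Their theory requires the model to be exact and the pooled eigenvalues to be distinct. They note that the model is otherwise an approximation, and examine that case by simulation. This leaves open how well the best frame can be learned, and how well the data can reveal whether a good frame exists.

Related work falls into two groups. The first concerns finitely many populations. Common principal components (Flury, 1984) have an optimal testing theory in fixed dimension (Hallin et al., 2013) and functional versions (Benko et al., 2009; Boente et al., 2010). Tsukuda and Matsuura (2021) test two high-dimensional populations, and Xu et al. (2021) test matrices of fixed size with distinct eigenvalues. Agterberg (2026) obtains optimal rates for a common low-rank subspace. Off-diagonal least squares is the usual criterion in joint diagonalization (Cardoso and Souloumiac, 1996; He and Kressner, 2024). The second group concerns the transition from sparse to dense sampling without covariates (Li and Hsing, 2010; Zhang and Wang, 2016), for which Yan and Yao (2026) give a minimax theory of FPCA. To our knowledge, no minimax rate has been published for learning or testing a common frame with continuous covariates.

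We give such a rate under every sampling frequency. Our frame satisfies an oracle inequality with leading constant one, without an eigengap condition and without assuming the model. The lower bound for the frame holds even when the model is exact. No logarithmic factor separates the two bounds.

Several ingredients are classical. Cross products of independent estimates remove the bias of quadratic functionals (Bickel and Ritov, 1988), and the first term of our rate is the usual nonparametric testing rate (Ingster and Suslina, 2003). Our lower bound compares two priors with matching moments, as in Lepski et al. (1999), through a second-moment calculation of the kind used by Banks et al. (2018). The main new step is to control the criterion over all frames at once. It rests on the observation that sampling noise is large only along directions of large variance, which a good frame has little freedom to rotate.

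Section 2 defines the problem, Section 3 gives the estimator and the results, and Section 4 discusses their limits. Assumptions are listed in Appendix A and proofs in Appendices B and C.

## 2 COMMON FRAMES

We observe $Z_i\in[0,1]^p$, $T_{ij}\in[0,1]$ and
$$Y_{ij}=\mu(T_{ij},Z_i)+X_i(T_{ij})+\varepsilon_{ij},\qquad i\le n,\quad j\le N.$$
Given $Z_i=z$, the centered process $X_i$ has covariance operator $\Gamma(z)$, with kernel $\Gamma(s,t,z)$. The pooled covariance is $\Gamma^*=\int\Gamma(z)\,dz$.

We write $|\cdot|$ for the norm of a vector or function and $\|\cdot\|$ for the Hilbert–Schmidt norm. For operator-valued functions, $\|F\|^2=\int\|F(z)\|^2dz$. For tuples of operators, squared norms are summed.

A *frame* is an orthonormal basis $\phi=(\phi_k)$ of $L^2[0,1]$. Define the orthogonal projection
$$\operatorname{off}_\phi F=F-\sum_k\langle\phi_k,F\phi_k\rangle\,\phi_k\otimes\phi_k,$$
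and put
$$R(\phi)=\|\operatorname{off}_\phi\Gamma\|,\qquad \Delta=\inf_\phi R(\phi).$$
Thus $R(\phi)$ is the error of the best approximation
$$\Gamma(s,t,z)\approx\sum_k\lambda_k(z)\phi_k(s)\phi_k(t),\tag{1}$$
which is attained at $\lambda_k^\phi(z)=\langle\phi_k,\Gamma(z)\phi_k\rangle\ge0$. The eigen-adjusted model holds exactly when $\Delta=0$. We allow the order of the eigenvalues to vary with $z$, a relaxation that Jiang et al. (2022) also discuss.

**Remark 2.1.** The loss $R$ controls clustering. For any partition of the covariate space, the within-cluster sum of squares of $\Gamma(z)$ exceeds that of the vector $(\lambda_k^\phi(z))_k$ by an amount in $[0,R(\phi)^2]$. This is Pythagoras' theorem. An optimal $k$-means partition of these vectors is therefore within $R(\phi)^2$ of optimal for the covariances.

**Remark 2.2.** Pooling cannot give a uniformly consistent frame. Let $\Pi$ project onto the span of orthonormal functions $f_1,f_2$, and let
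$$\Gamma(z)=\Pi+\tfrac12\cos(2\pi z^{(1)})(f_1\otimes f_1-f_2\otimes f_2).$$
Rotating $(f_1,f_2)$ changes which frames are good but leaves $\Gamma^*=\Pi$ unchanged.

## 3 ESTIMATION

Put $\gamma=p/\beta$ and
$$\rho=n^{-2/(4+\gamma)}\ \vee\ (nN^2)^{-2/(4+3/\alpha+\gamma)}.\tag{2}$$

### 3.1 Conditional Covariance

Let $\mathcal S$ be the space of piecewise polynomials of degree at most $\lfloor\alpha\rfloor$ on $\lceil\rho^{-1/\alpha}\rceil$ equal intervals. Denote its dimension by $d$, its orthogonal projection by $P$, and the vector of an orthonormal basis by $b(t)$. Let $\mathcal V$ be the space of piecewise polynomials of degree at most $\lfloor\beta\rfloor$ on $\lceil\rho^{-1/\beta}\rceil^p$ equal cubes, with dimension $M$.

With $\hat U_{ij}=Y_{ij}-\hat\mu(T_{ij},Z_i)$, form
$$\xi_i=\frac1{N(N-1)}\sum_{j\ne k}\hat U_{ij}\hat U_{ik}\,b(T_{ij})b(T_{ik})^T.$$
Split the subjects into two halves. In half $h$, regress $\xi_i$ on $\mathcal V$ by least squares, and call the fitted operator-valued function $\hat\Gamma^{(h)}(z)$.

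### 3.2 The Frame and Its Residual

Define
$$Q(\phi)=\big\langle\operatorname{off}_\phi\hat\Gamma^{(1)},\operatorname{off}_\phi\hat\Gamma^{(2)}\big\rangle,\qquad \hat R(\phi)=\{Q(\phi)\vee0\}^{1/2},\qquad\hat\Delta=\inf_\phi\hat R(\phi).$$
Let $\hat\phi$ be any measurable choice with $\hat R(\hat\phi)\le\hat\Delta+\rho$. Minimizing $Q$ amounts to maximizing the inner product between the eigenvalue maps of the two halves.

**Theorem 3.1.** *Assume A.1–A.6. For every $\epsilon>0$ there is $K<\infty$ such that, for all large $n$, all $N\ge2$ and all $\Gamma\in\mathcal G$,*
$$\Pr\Big\{\sup_\phi|\hat R(\phi)-R(\phi)|>K\rho\Big\}\le\epsilon.$$
*The supremum is over all orthonormal bases of $L^2[0,1]$.*

The triangle inequality gives the following.

**Corollary 3.1.** *With probability at least $1-\epsilon$,*
$$R(\hat\phi)\le\Delta+(2K+1)\rho\qquad\text{and}\qquad|\hat\Delta-\Delta|\le K\rho.$$
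*The test that rejects the eigen-adjusted model when $\hat\Delta>K\rho$ has level $\epsilon$, and has power at least $1-\epsilon$ whenever $\Delta>2K\rho$.*

**Remark 3.1.** Because the bound is uniform, $\hat R$ also assesses any frame computed from the same data. This includes the pooled eigenfunctions and the output of a local optimization.

### 3.3 Optimality

**Theorem 3.2.** *Assume A.1 and A.3–A.6, with $\mu=0$ known and $Z_i$ uniform. For every $\epsilon>0$ there is $c_\epsilon>0$ such that the following hold for all large $n$ and all $N\ge2$.*

*(a) Every estimated frame $\tilde\phi$ satisfies*
$$\sup_{\Gamma\in\mathcal G:\ \Delta=0}\Pr\{R(\tilde\phi)\ge c_\epsilon\rho\}\ge1-\epsilon.$$

*(b) For every test of $\Delta=0$ against $\Delta\ge c_\epsilon\rho$ over $\mathcal G$, the maximal errors of the two kinds sum to at least $1-\epsilon$.*

Part (b) also bounds the error of any estimator of $\Delta$. Hence $\rho$ is the minimax rate for all three problems.

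**Corollary 3.2.** *Let $\alpha=\beta=2$, $p\le3$ and $N_*=n^{3/(16+2p)}$.*

*(a) If $N\le N_*$, the minimax rate is $(nN^2)^{-4/(11+p)}$. For longitudinal data with bounded $N$ it is $n^{-4/(11+p)}$.*

*(b) If $N\ge N_*$, the minimax rate is $n^{-4/(8+p)}$.*

**Remark 3.2.** The usual rates for smoothing in $p+2$ and in $p$ variables are $n^{-2/(6+p)}$ and $n^{-2/(4+p)}$. They are slower than the longitudinal and dense rates above, respectively.

The exponent $3/\alpha$ in (2) arises as follows. Each of $d$ frame vectors is chosen from a $d$-dimensional sphere, and each has an eigenvalue map with $M$ coefficients. The choice can inflate one cross product by $\sqrt{Md}/(nN^2)$, and hence their sum by $d^{3/2}\sqrt M/(nN^2)$.

## 4 Discussions

The best common frame can be learned, and the model checked, at a resolution finer than that of the smoothed covariance. The criterion involves no eigengaps and does not require the model to be true.

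The results have four limits. First, $\hat R(\phi)$ is easy to evaluate, but its minimization is not convex, and we claim no efficient algorithm for it. Second, the procedure uses the smoothness indices, and the test uses a constant $K$ that we have not calibrated. Third, the upper bound covers eigenvalues that keep the same order at every $z$, but the lower bound uses eigenvalues that cross, so the ordered submodel may admit a faster frame. Fourth, we do not determine the rates outside the range A.6.

## Appendix A: Assumptions

Fix $L\ge2$, $p\ge1$ and $\alpha,\beta>0$.

- **A.1** Subjects are independent and identically distributed. The density of $Z_i$, which may be unknown, lies between $1/L$ and $L$. Given $Z_i$, the process $X_i$ is Gaussian. The $T_{ij}$ are uniform and the $\varepsilon_{ij}$ are standard normal, all independent of each other and of $(Z_i,X_i)$.
- **A.2** The estimate $\hat\mu$ is independent of the $n$ subjects, and $\|\hat\mu-\mu\|_\infty^2\le\rho$ with probability tending to one, uniformly.
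- **A.3** For each $z$, the kernel $\Gamma(\cdot,\cdot,z)$ has norm at most $L$ in the Sobolev space $H^\alpha([0,1]^2)$.
- **A.4** The map $z\mapsto\Gamma(\cdot,\cdot,z)\in L^2([0,1]^2)$ has Hölder norm of order $\beta$ at most $L$.
- **A.5** $\Gamma(z)\preceq L\Gamma^*$ for all $z$.
- **A.6** $1/\alpha\le\gamma<4-9/(2\alpha)$.

The class $\mathcal G$ consists of the covariances satisfying A.3–A.5. Assumption A.5 is a uniform, one-sided version of condition B.7 in Jiang et al. (2022).

For $\beta=2$ and a twice differentiable mean, A.2 is met by their local linear estimator, applied to a separate fraction of the subjects with two observations each. By their Corollary 3.1(a), its squared uniform error is $O\{(\log n/n)^{4/(p+5)}\}=o(\rho)$.

## Appendix B: Proof of Theorem 3.1

In this appendix, $C,c>0$ depend only on $\alpha,\beta,p,L$. Operators on $\mathcal S$ are identified with matrices and extended by zero. Put
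$$\Lambda=P\Gamma^*P,\qquad\tau=N^{-1}+\rho,\qquad S=\Lambda+\tau P.$$
Since $d\asymp\rho^{-1/\alpha}$ and $M\asymp\rho^{-\gamma}$, (2) and A.6 give $\alpha>11/8$ and
$$n^c\le Cd,\quad d\le CM,\quad Md^2\le Cn^{1-c},\quad \frac{\sqrt M}{n}(1+d^{3/2}\tau^2)\le C\rho^2.\tag{3}$$

By A.3, $\Gamma(t,t,z)\le C$ and $\|\Gamma(z)-P\Gamma(z)P\|\le C\rho$. The same approximation bound at every resolution shows that the $k$th eigenvalue of $\Gamma^*$, and hence of $\Lambda$, is at most $Ck^{-\alpha-1/2}$. Therefore
$$\operatorname{tr}\Lambda\le C,\qquad\operatorname{tr}\Lambda^{1/2}\le Cd^{1/16}.\tag{4}$$

We use two standard facts. First, independent positive semidefinite $D\times D$ matrices $H_i$ satisfy (Tropp, 2016)
$$\mathbb E\Big\|\sum_iH_i\Big\|_{\rm op}\le2\Big\|\sum_i\mathbb EH_i\Big\|_{\rm op}+C\log(2D)\,\mathbb E\max_i\|H_i\|_{\rm op}.\tag{5}$$
Second, consider a multilinear form in at most four arguments, each in a Euclidean space of dimension at most $k$. Its norm is at most twice its maximum over a product of $1/8$-nets, and this product has at most $e^{Ck}$ points. We call this the *net bound*.

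### B.1 Reduction to Gaussian Noise

Let $e(z)$ be the vector of an orthonormal basis of $\mathcal V$, so that $|e(z)|^2\le CM$. By the matrix Chernoff bound, with probability tending to one both empirical Gram matrices of $e$ dominate $I/(2L)$. Condition on covariates for which this holds, and on $\hat\mu$ satisfying A.2. Write $\delta=\mu-\hat\mu$.

In the basis $e$, the estimate $\hat\Gamma^{(h)}$ is the $M$-tuple $\sum_i\omega_i\otimes\xi_i$, where the least squares weights satisfy
$$\sum_i\omega_i\omega_i^T\preceq CI/n,\qquad|\omega_i|^2\le CM/n^2.$$
Moreover $\mathbb E\xi_i=P\{\Gamma(Z_i)+\delta(\cdot,Z_i)\otimes\delta(\cdot,Z_i)\}P$. By A.4, the function $P\Gamma(\cdot)P$ is uniformly within $C\rho$ of a piecewise polynomial, which least squares reproduces. Hence
$$\hat\Gamma^{(h)}=A^{(h)}+W^{(h)},\qquad\|A^{(h)}-\Gamma\|\le C\rho,\tag{6}$$
where $A^{(h)}$ is deterministic and $W^{(1)},W^{(2)}$ are independent and centered.

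Let $G=(G_1,\dots,G_M)$ consist of $d\times d$ matrices with independent standard normal entries, and put $W=n^{-1/2}S^{1/2}GS^{1/2}$.

**Lemma B.1.** *Every seminorm $\Phi$ on $M$-tuples of matrices satisfies $\mathbb E\Phi(W^{(h)})\le C\,\mathbb E\Phi(W)$.*

*Proof.* Fix a subject. Let $x=P(X+\delta)$ and $\zeta_j=b(T_j)\hat U_j-x$. Given $X$, the $\zeta_j$ are independent and centered, and
$$\xi=xx^T+x\bar\zeta^T+\bar\zeta x^T+\frac1{N(N-1)}\sum_{j\ne k}\zeta_j\zeta_k^T.$$
The vector $x$ is Gaussian, and $\mathbb Exx^T\preceq LS$ by A.2 and A.5. For symmetric $H$, Gaussian moment bounds, applied conditionally on the times, give
$$\operatorname{var}(x^THx)\le C\|S^{1/2}HS^{1/2}\|^2,\quad \mathbb E(x^TH\zeta_1)^2\le C\|S^{1/2}H\|^2,\quad\mathbb E(\zeta_1^TH\zeta_2)^2\le C\|H\|^2.$$
Distinct indices, and distinct unordered pairs, give uncorrelated terms. Since $S\succeq P/N$, the matrix $\tilde\xi=S^{-1/2}(\xi-\mathbb E\xi)S^{-1/2}$ has covariance at most $CI$.

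For each $q$, the variables $|S^{-1/2}x|$, $|\zeta_j|$ and $\sqrt N|\bar\zeta|$ have $L^q$ norm at most $C_q\sqrt d$. The last bound is the Marcinkiewicz–Zygmund inequality. Using $\sum_{j\ne k}\zeta_j\zeta_k^T=N^2\bar\zeta\bar\zeta^T-\sum_j\zeta_j\zeta_j^T$, we find that $\|\tilde\xi\|$ has $L^q$ norm at most $C_qd$.

Put $V_i=\omega_i\otimes\tilde\xi_i$ and $\hat\Sigma=\sum_iV_i\otimes V_i$. By (5),
$$\mathbb E\|\hat\Sigma\|_{\rm op}\le C/n+C_qMd^2n^{2/q-2}\log n,$$
which is at most $C/n$ for a large fixed $q$, by (3). Symmetrization with independent standard normal $g_i$ gives
$$\mathbb E\Phi(W^{(h)})\le\sqrt{2\pi}\ \mathbb E\Phi\Big(S^{1/2}\sum_ig_iV_i\,S^{1/2}\Big).$$
Given the $V_i$, the inner sum is Gaussian with covariance at most $\|\hat\Sigma\|_{\rm op}I$. Adding independent centered noise cannot decrease the expectation of a seminorm. The right side is therefore at most $C\,\mathbb E(n\|\hat\Sigma\|_{\rm op})^{1/2}\,\mathbb E\Phi(W)$. ∎

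### B.2 The Linear Term

**Lemma B.2.** *For $A=A^{(1)}$ or $A^{(2)}$,*
$$\mathbb E\sup_\phi\frac{|\langle\operatorname{off}_\phi A,W\rangle|}{R(\phi)+\rho}\le C\rho.$$

*Proof. Step 1: a nearby commuting tuple.* Choose a frame $\psi$ with $R(\psi)\le\Delta+\rho$. Define $x_k\in\mathbb R^M$ by $x_{km}=\langle\psi_k,A_m\psi_k\rangle$ if $|P\psi_k|^2>\rho^2/d$, and by $x_k=0$ otherwise. Since $\sum_k|P\psi_k|^2=d$, the set $\mathcal X=\{x_k\}$ has at most $1+d^2/\rho^2\le n^C$ elements. The discarded coordinates have total square at most $\|A\|^2\rho^2$.

Put $B_m=\sum_kx_{km}\psi_k\otimes\psi_k$ and $F=A-B$. Then $\|F\|\le\Delta+C\rho$, so every frame satisfies
$$\|F\|+\|\operatorname{off}_\phi B\|\le C\{R(\phi)+\rho\}.\tag{7}$$
With $p_{jk}=\langle\phi_j,\psi_k\rangle^2$, we also have
$$\|\operatorname{off}_\phi B\|^2=\tfrac12\sum_{j,k,l}p_{jk}p_{jl}|x_k-x_l|^2.\tag{8}$$

Comparing covariances shows that $\sqrt nW$ has the law of
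$$\Lambda^{1/2}G\Lambda^{1/2}+\sqrt\tau\,G'S^{1/2}+\sqrt\tau\,\Lambda^{1/2}G'',\tag{9}$$
where $G',G''$ are independent copies of $G$.

*Step 2: the first term of (9).* For standard normal $g\in\mathbb R^M$, write $g\cdot A=\sum_mg_mA_m$. Applying (8) to $g\cdot B$ gives
$$\|\operatorname{off}_\phi(g\cdot A)\|\le\max_{x\ne x'\in\mathcal X}\frac{|g\cdot(x-x')|}{|x-x'|}\,\|\operatorname{off}_\phi B\|+\|g\cdot F\|.$$
Here $\mathbb E\|g\cdot F\|\le\|F\|$. By (7), the expected supremum of the left side divided by $R(\phi)+\rho$ is at most $C\sqrt{\log n}$.

Let $(\nu_a,u_a)$ be the eigenpairs of $\Lambda$. Then
$$\langle\operatorname{off}_\phi A,\Lambda^{1/2}G\Lambda^{1/2}\rangle=\sum_{a,a'}\sqrt{\nu_a\nu_{a'}}\,\langle u_a,\operatorname{off}_\phi(g_{aa'}\cdot A)u_{a'}\rangle,$$
with standard normal vectors $g_{aa'}$. This term thus contributes at most $C(\operatorname{tr}\Lambda^{1/2})^2\sqrt{\log n}\le CM^{1/4}$, by (3) and (4).

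*Step 3: the other terms.* Since $\operatorname{off}_\phi A$ is symmetric, it suffices to consider $G\Sigma^{1/2}$ for $\Sigma\in\{S,\Lambda\}$. Put $w_j=P\phi_j$, $\tilde w_j=\Sigma^{1/2}w_j$ and $a_{jm}=\langle w_j,A_mw_j\rangle$. Then
$$\langle\operatorname{off}_\phi A,G\Sigma^{1/2}\rangle=\sum_j\sum_m\langle(A_m-a_{jm})w_j,G_m\tilde w_j\rangle.\tag{10}$$

For $x\in\mathcal X$, define the seminorm $|u|_x^2=\sum_m|(A_m-x_m)u|^2$ and three Gaussian forms on $\mathcal S$:
$$\begin{aligned}
\mathcal T_1^x(w,\tilde w)&=\sum_m\langle(A_m-x_m)w,G_m\tilde w\rangle,\\
\mathcal T_2^x(w,w',w'',\tilde w)&=\sum_m\langle(A_m-x_m)w,w'\rangle\langle w'',G_m\tilde w\rangle,\\
\mathcal T_3^x(w,\tilde w)&=\sum_mx_m\langle w,G_m\tilde w\rangle.
\end{aligned}$$
Their standard deviations are at most $|w|_x|\tilde w|$, $\ |w|_x|w'||w''||\tilde w|$ and $|x||w||\tilde w|$, respectively. Let $\Xi$ be the largest ratio of the absolute value of a form to its bound, over all arguments and all $x\in\mathcal X$. The net bound gives $\mathbb E\Xi\le C(d+\log n)^{1/2}\le C\sqrt d$.

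For any $x\in\mathcal X$, the $j$th term of (10) equals
$$\mathcal T_1^x(w_j,\tilde w_j)-\mathcal T_2^x(w_j,w_j,w_j,\tilde w_j)+(1-|w_j|^2)\,\mathcal T_3^x(w_j,\tilde w_j).$$
Since $|\phi_j|_x^2=|w_j|_x^2+|x|^2(1-|w_j|^2)$, its absolute value is at most $3\Xi|\tilde w_j|\min_x|\phi_j|_x$. Bounding the minimum by the average over $x=x_l$ with weights $p_{jl}$, and using (8), we obtain
$$\sum_j\min_x|\phi_j|_x^2\le2\|F\|^2+4\|\operatorname{off}_\phi B\|^2.$$
Also $\sum_j|\tilde w_j|^2\le\operatorname{tr}S\le C+d\tau$. By Cauchy–Schwarz and (7), the last two terms of (9) contribute at most $C(d\tau+d^2\tau^2)^{1/2}$.

Finally $d\tau\le\sqrt d+d^{3/2}\tau^2$ and $d\le CM$. The square of the total contribution is therefore at most $C\sqrt M(1+d^{3/2}\tau^2)\le Cn\rho^2$. ∎

### B.3 The Quadratic Term

**Lemma B.3.** *If $W'$ is an independent copy of $W$, then*
$$\mathbb E\sup_\phi\frac{|\langle\operatorname{off}_\phi W,W'\rangle|}{R(\phi)+\rho}\le C\rho.$$

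*Proof.* Put
$$\mathcal T(u_1,u_2,u_3,u_4)=\sum_m\langle u_1,G_mu_2\rangle\langle u_3,G'_mu_4\rangle,$$
and write $\mathcal T(u)$ when the four arguments agree. At unit vectors, this is a sum of $M$ independent products of two independent standard normals. Let $\|\mathcal T\|_\Pi$ be its norm on the range of a fixed projection $\Pi\preceq P$ of rank $k$. Bernstein's inequality and the net bound give
$$\mathbb E\|\mathcal T\|_\Pi\le C(\sqrt{Mk}+k)\le C\sqrt{Mk}.\tag{11}$$

With $w_j=P\phi_j$ and $\tilde w_j=S^{1/2}w_j$,
$$\langle\operatorname{off}_\phi W,W'\rangle=\langle W,W'\rangle-n^{-1}\sum_j\mathcal T(\tilde w_j).$$
The first term satisfies $\mathbb E|\langle W,W'\rangle|\le\sqrt M\operatorname{tr}(S^2)/n\le C\rho^2$.

Put $y_j=\langle\phi_j,\Lambda\phi_j\rangle$ and $v_j=|(\Lambda-y_j)\phi_j|$. Then $|\tilde w_j|^2=y_j+\tau|w_j|^2$ and $\sum_jy_j\le C$. Jensen's inequality gives
$$\Big(\sum_jv_j^2\Big)^{1/2}=\|\operatorname{off}_\phi\Lambda\|\le R(\phi)+C\rho.\tag{12}$$

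*Vectors of small variance.* If $y_j\le\tau$, then $|\tilde w_j|^4\le2\tau y_j+2\tau^2|w_j|^2$. These indices contribute at most $C\|\mathcal T\|_P(\tau+d\tau^2)$ to $\sum_j|\mathcal T(\tilde w_j)|$. By (11), the expectation of this bound is at most $C\sqrt M(1+d^{3/2}\tau^2)$.

*Vectors of large variance.* Suppose that $\lambda<y_j\le2\lambda$, where $\lambda\in\{\tau,2\tau,4\tau,\dots\}$ and necessarily $\lambda\le C$. There are at most $C/\lambda$ such indices. Let $\Pi_\lambda$ be the spectral projection of $\Lambda$ onto $(\lambda/2,\infty)$, whose rank is also at most $C/\lambda$.

The remaining eigenvalues are at distance at least $\lambda/2$ from $y_j$, so $|(I-\Pi_\lambda)\phi_j|\le2v_j/\lambda$. Consequently
$$|\tilde w_j|^2\le3\lambda,\qquad|(I-\Pi_\lambda)\tilde w_j|\le3v_j/\sqrt\lambda.$$
Replacing $\tilde w_j$ by $\Pi_\lambda\tilde w_j$ one argument at a time gives
$$|\mathcal T(\tilde w_j)|\le C\lambda^2\|\mathcal T\|_{\Pi_\lambda}+C\|\mathcal T\|_P\,y_jv_j.$$
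By (12), the sum over all indices with $y_j>\tau$ is at most
$$C\sum_\lambda\lambda\|\mathcal T\|_{\Pi_\lambda}+C\|\mathcal T\|_P\{R(\phi)+\rho\}.$$
The first term does not depend on $\phi$, and its expectation is at most $C\sqrt M\sum_\lambda\sqrt\lambda\le C\sqrt M$. For the second, $\mathbb E\|\mathcal T\|_P/n\le C\rho^2\sqrt d\le C\rho$. The lemma now follows from (3). ∎

### B.4 Completion of the Proof

Insert (6) into $Q(\phi)$. The deterministic term differs from $R(\phi)^2$ by at most $C\rho\{R(\phi)+\rho\}$. The suprema in Lemmas B.2 and B.3 are seminorms in each noise argument. Lemma B.1, applied twice for the quadratic term, therefore transfers both lemmas to $W^{(1)}$ and $W^{(2)}$. We obtain a variable $\Xi_0$ with $\mathbb E\Xi_0\le C\rho$ such that
$$|Q(\phi)-R(\phi)^2|\le\Xi_0\{R(\phi)+\rho\}\quad\text{for every }\phi.$$
If $R(\phi)\ge\rho$, this gives $|\hat R(\phi)-R(\phi)|\le2\Xi_0$. Otherwise it gives $|\hat R(\phi)-R(\phi)|\le(2\Xi_0\rho)^{1/2}\le\Xi_0+\rho$. Markov's inequality completes the proof. ∎

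## Appendix C: Proof of Theorem 3.2

### C.1 Two Indistinguishable Priors

Let $O=(O_1,\dots,O_M)$ be a tuple of $k\times k$ orthogonal matrices, and let $G$ be a standard normal array of the same shape. Consider two priors.

- Under $\pi_0$, $O_m=UD_mV^T$. Here $U,V$ are independent Haar matrices in $SO(k)$, and the $D_m$ are independent diagonal matrices of independent random signs.
- Under $\pi_1$, the $O_m$ are independent Haar matrices in $O(k)$.

Under either prior, each $O_m$ is Haar distributed on $O(k)$.

**Lemma C.1.** *For every $\epsilon>0$ there is $c_*\in(0,1/2)$ with the following property. If $3\le k\le M$ and $\kappa=c_*\sqrt{k/M}$, the laws of $\sqrt\kappa\,O+G$ under $\pi_0$ and $\pi_1$ are within $\epsilon$ in total variation.*

*Proof.* We compare both laws with $N(0,(1+t)I)$, where $t=\kappa/k$. Let $O'$ be an independent draw from the same prior, and put $s=\kappa(1+t)/(1+2t)$. Since $\|O\|^2=Mk$, Gaussian integration gives the chi-square divergence as
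$$1+\chi^2=\Big(1+\frac{t^2}{1+2t}\Big)^{Mk^2/2}\exp\Big(-\frac{M\kappa^2}{1+2t}\Big)\,\mathbb Ee^{s\langle O,O'\rangle}.$$
We have $s^2-\kappa^2/(1+2t)\le\kappa^2t^2$, so
$$1+\chi^2\le e^{c_*^4}\,\mathbb Ee^{s\langle O,O'\rangle-Ms^2/2}.\tag{13}$$

*The prior $\pi_1$.* The moment $\mathbb E(\operatorname{tr}O_1)^r$ is the dimension of the $O(k)$-invariant subspace of $(\mathbb R^k)^{\otimes r}$. That subspace is spanned by pairings (Weyl, 1939), so the moment is at most the corresponding Gaussian moment. The expectation in (13) is therefore at most one.

*The prior $\pi_0$.* Here $\langle O,O'\rangle$ has the law of $\sum_m\sigma_m^TH\sigma_m'$. The $\sigma_m,\sigma_m'$ are independent sign vectors, and $H=U\circ V$ is the entrywise product, so that $\|H\|_{\rm op}\le1$. Put $g=\|H\|^2$ and $f=\operatorname{tr}(H^TH)^2$. Domination of signs by Gaussians gives
$$\mathbb E(e^{s\sigma^TH\sigma'}\mid H)\le\det(I-s^2H^TH)^{-1/2}\le e^{s^2g/2+s^4f/2}.$$
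The expectation in (13) is thus at most
$$\{\mathbb Ee^{Ms^2(g-1)}\}^{1/2}\{\mathbb Ee^{Ms^4f}\}^{1/2},\qquad\text{where}\quad Ms^2\le c_*^2k,\quad Ms^4\le c_*^4k.\tag{14}$$

Haar measure on $SO(k)^2$ satisfies a logarithmic Sobolev inequality with constant $O(1/k)$ (Meckes, 2019, Chapter 5). By Bobkov and Götze (1999), this implies
$$\mathbb Ee^{u-\mathbb Eu}\le\mathbb Ee^{C|\nabla u|^2/k}\quad\text{for smooth }u.\tag{15}$$
If $u\ge0$ and $|\nabla u|^2\le36u$, then (15) and Jensen's inequality give, for all sufficiently small $a>0$,
$$\mathbb Ee^{aku}\le e^{ak\mathbb Eu}(\mathbb Ee^{aku})^{1/2},\qquad\text{hence}\qquad\mathbb Ee^{aku}\le e^{2ak\mathbb Eu}.\tag{16}$$

We apply (16) to two functions. The first is $h=\sum_{j,l}(U_{jl}^6+V_{jl}^6)$, for which $|\nabla h|^2\le36h$ and $\mathbb Eh\le30/k$. The second is $f$, for which $|\nabla f|^2\le32\operatorname{tr}(H^TH)^3\le32f$ and
$$\mathbb Ef=\sum_{j,j',l,l'}(\mathbb EU_{jl}U_{jl'}U_{j'l}U_{j'l'})^2\le C/k.$$
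Indeed, the moment is at most $3/k^2$ if $j=j'$ or $l=l'$, and otherwise equals $-1/\{k(k-1)(k+2)\}$.

Finally $\mathbb Eg=1$ and $|\nabla g|^2\le4h$. Applying (15) and then (16) bounds (14) by $e^{Cc_*^4}$. Both divergences are therefore $O(c_*^4)$, which proves the lemma. ∎

### C.2 Embedding in the Functional Model

Now take $M=\lceil\rho^{-1/\beta}\rceil^p$. If the first term in (2) is the larger one (the *dense case*), let $k=k_0$, a large constant. Otherwise (the *sparse case*), let $k=\lfloor\rho^{-1/\alpha}\rfloor$; then $N\le Ck^{3/4}$. In both cases $k_0\le k\le M$ for large $n$.

Let $f_1,\dots,f_{2k}$ be orthonormal rescaled translates of one smooth bump, supported in the $2k$ equal subintervals of $[0,1]$. Fix a nonzero $\chi\in C_c^\infty((0,1)^p)$ with $\int\chi=0$ and $\|\chi\|_\infty\le1$. Let $\chi_m$ be its copy on the $m$th cube, with the same height. In the basis $(f_j)$, define
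$$\Gamma(z)=\lambda\Big\{I+\theta\sum_m\chi_m(z)\mathcal O_m\Big\},\qquad\mathcal O_m=\begin{pmatrix}0&O_m\\O_m^T&0\end{pmatrix},\tag{17}$$
where $\lambda=\lambda_0k^{-\alpha-1/2}$ and $\theta\lambda\sqrt k=c\rho$. The constants are chosen in the order $\lambda_0,c_*,k_0,c$.

The Sobolev norm in A.3 is at most $C\lambda_0$, and the Hölder norm in A.4 is at most $C(\lambda_0+c)$. For small $c$ we have $\theta\le1/2$, so $\Gamma(z)\preceq\frac32\Gamma^*$. Thus $\Gamma\in\mathcal G$ when $\lambda_0$ and $c$ are small. Under $\pi_0$, the vectors $(U_{\cdot j},\pm V_{\cdot j})/\sqrt2$ diagonalize every $\Gamma(z)$, so $\Delta=0$.

**Lemma C.2.** *For small enough $c$, one can generate a data set from $\sqrt{\kappa/2}\,O+G$, without knowing $O$, with the following property. Under either prior, its joint law with $O$ is within $\epsilon+o(1)$ in total variation of the joint law under (17).*

*Proof.* Fix a subject whose covariate lies in cube $m$. Its curve is $\sqrt\lambda\sum_{j\le k}(\eta_jf_j+\eta_j'f_{k+j})$, where $\eta,\eta'$ are standard normal vectors with cross-covariance $\Theta=\theta\chi_m(Z)O_m$.

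Let $Y',Y''$ be the observations in the two halves of $[0,1]$, and let $\Psi,\Psi'$ hold the values of the corresponding bumps at the observation times. Put
$$J=\lambda\Psi^T\Psi(I+\lambda\Psi^T\Psi)^{-1},$$
and define $J'$ likewise. Both matrices are diagonal, because the bumps have disjoint supports.

The law of the design and of $Y'$ does not involve $O$. Given the design, $\hat\eta=\mathbb E(\eta\mid Y')$ is $N(0,J)$, and
$$Y''\mid Y'\sim N\big(\sqrt\lambda\,\Psi'\Theta^T\hat\eta,\ I+\lambda\Psi'(I-\Theta^TJ\Theta)\Psi'^T\big).\tag{18}$$
Set $\ell=1$ in the dense case and $\ell=\lambda N$ in the sparse case. Then
$$\operatorname{tr}J+\operatorname{tr}J'\le Ck\ell,\qquad\mathbb E(J_{jj}J'_{ll})\le\ell^2.\tag{19}$$

*Removing $O$ from the covariance.* Delete $\Theta^TJ\Theta$ from (18). The Kullback–Leibler cost for this subject is at most $\theta^4\|J'^{1/2}O_m^TJO_mJ'^{1/2}\|^2$. In the dense case, the total cost is $O(n\rho^4)=o(1)$.

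In the sparse case, Haar moments bound the second moment of an entry of $O_m^TJO_m$ by $3(\operatorname{tr}J)^2/k^2$ on the diagonal and by $\operatorname{tr}(J^2)/k^2$ off it. The entry $J_{jj}$ is at most $C\lambda k$ times the number of observations in the $j$th interval. Since $N\le Ck$, this gives $\mathbb E\operatorname{tr}(J^2)\le C\lambda^2k^2N$, and likewise for $J'$. The total cost, averaged over the prior, is at most
$$Cn\theta^4\lambda^4k^2N^3\le Cn\rho^4N^3\le C\rho^{2-\gamma/2-9/(4\alpha)}=o(1),$$
by A.6. Pinsker's inequality shows that the deletion is negligible.

*Simulating the remaining model.* Given the design and all the $Y_i'$, the modified $Y_i''$ follow a Gaussian linear model in $O$ with known covariance. Its information matrix $\mathcal I$ is block diagonal, with $m$th block
$$\theta^2\sum_i\chi_m(Z_i)^2\,\hat\eta_i\hat\eta_i^T\otimes J_i'.$$
By (19), $\mathbb E\mathcal I\preceq\theta^2\ell^2(n/M)I$, and the largest summand has expected operator norm at most $C\theta^2\ell^2k^2\log n$. Since $Mk^2\log^2n=o(n)$, inequality (5) and definition (2) give
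$$\mathbb E\|\mathcal I\|_{\rm op}\le C\theta^2\ell^2n/M\le C'c^2\sqrt{k/M},$$
where $C'$ may depend on $k_0$. For small $c$, we have $\mathcal I\preceq(\kappa/2)I$ with probability at least $1-\epsilon$. On that event, the whitened responses can be generated by applying a linear contraction to $\sqrt{\kappa/2}\,O+G$ and adding independent Gaussian noise. ∎

### C.3 Completion of the Proof

Put $\mathcal D_\phi=\sum_m\|\operatorname{off}_\phi\mathcal O_m\|^2$. Since $\int\chi=0$,
$$R(\phi)^2\ge c^2\rho^2|\chi|^2\,\mathcal D_\phi/(Mk).\tag{20}$$
The diagonal parts of $\mathcal O_m$ and $\mathcal O_l$ in any frame commute and have operator norm at most one. Therefore
$$\|[\mathcal O_m,\mathcal O_l]\|\le2\|\operatorname{off}_\phi\mathcal O_m\|+2\|\operatorname{off}_\phi\mathcal O_l\|.$$
Under $\pi_1$, the squared commutator norm has mean $4k-4$ and is at most $8k$. Sum over $\lfloor M/2\rfloor$ disjoint pairs and apply Hoeffding's inequality. With probability tending to one,
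$$\inf_\phi\mathcal D_\phi\ge Mk/16.\tag{21}$$

*Part (b).* Under $\pi_0$ we have $\Delta=0$. Under $\pi_1$, (20) and (21) give $\Delta\ge c|\chi|\rho/4$ with probability tending to one. By Lemmas C.1 and C.2, the two laws of the data are within $3\epsilon+o(1)$ in total variation. Since $\epsilon$ is arbitrary, (b) follows.

*Part (a).* One observation $\sqrt\kappa\,O+G$ is equivalent to two conditionally independent observations of the form $\sqrt{\kappa/2}\,O+G$. Use the first to generate data by Lemma C.2, and compute $\tilde\phi$ from them. Call the second $\mathsf Y$.

For a fixed frame, $\mathcal D_\phi=2Mk-\langle O,\mathcal KO\rangle$ with $0\preceq\mathcal K\preceq2I$. If $q_j,q_j'$ are the coordinates of $\phi_j$ on the two groups of bumps, then
$$\operatorname{tr}\mathcal K=4M\sum_j|q_j|^2|q_j'|^2\le4Mk.$$
Given $O$ and $\tilde\phi$, the statistic
$$\tilde{\mathcal D}=2Mk-(2/\kappa)\{\langle\mathsf Y,\mathcal K\mathsf Y\rangle-\operatorname{tr}\mathcal K\}$$
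is unbiased for $\mathcal D_{\tilde\phi}$. Its variance is at most $CMk/\kappa^2=C(Mk)^2/(c_*k)^2$. For large $k_0$, it is therefore within $Mk/64$ of $\mathcal D_{\tilde\phi}$ with probability at least $1-\epsilon$.

Consider the event $\{\tilde{\mathcal D}\le Mk/32\}$. Under $\pi_1$, its probability is at most $\epsilon+o(1)$ by (21). Under $\pi_0$, by (20) and Lemma C.2, its probability is at least
$$\Pr\nolimits_{\pi_0}\{R(\tilde\phi)<c|\chi|\rho/8\}-2\epsilon-o(1).$$
By Lemma C.1, the two probabilities differ by at most $\epsilon$. Hence $\Pr_{\pi_0}\{R(\tilde\phi)<c|\chi|\rho/8\}\le4\epsilon+o(1)$, which proves (a). ∎

## References

Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.

Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* 64.

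Benko, M., Härdle, W. and Kneip, A. (2009). Common functional principal components. *Ann. Statist.* 37.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.

Bobkov, S. G. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163.

Boente, G., Rodriguez, D. and Sued, M. (2010). Inference under functional proportional and common principal component models. *J. Multivariate Anal.* 101.

Cardoso, J.-F. and Souloumiac, A. (1996). Jacobi angles for simultaneous diagonalization. *SIAM J. Matrix Anal. Appl.* 17.

Cardot, H. (2007). Conditional functional principal components analysis. *Scand. J. Statist.* 34.

Chiou, J.-M., Müller, H.-G. and Wang, J.-L. (2003). Functional quasi-likelihood regression models with smooth random effects. *J. R. Stat. Soc. B* 65.

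Flury, B. (1984). Common principal components in $k$ groups. *J. Amer. Statist. Assoc.* 79.

Hall, P., Müller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. *Ann. Statist.* 34.

Hallin, M., Paindaveine, D. and Verdebout, T. (2013). Optimal rank-based tests for common principal components. *Bernoulli* 19.

He, H. and Kressner, D. (2024). Randomized joint diagonalization of symmetric matrices. *SIAM J. Matrix Anal. Appl.* 45.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Jiang, C.-R., Lila, E., Aston, J. A. D. and Wang, J.-L. (2022). Eigen-adjusted functional principal component analysis. arXiv:2204.05622.

Jiang, C.-R. and Wang, J.-L. (2010). Covariate adjusted functional principal components analysis for longitudinal data. *Ann. Statist.* 38.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

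Li, Y. and Hsing, T. (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *Ann. Statist.* 38.

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press.

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII.* Birkhäuser.

Tsukuda, K. and Matsuura, S. (2021). Limit theorem associated with Wishart matrices with application to hypothesis testing for common principal components. *J. Multivariate Anal.* 186.

Weyl, H. (1939). *The Classical Groups.* Princeton University Press.

Xu, Y., Düker, M.-C. and Matteson, D. S. (2021). Testing simultaneous diagonalizability. arXiv:2101.07776.

Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

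Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *J. Amer. Statist. Assoc.* 100.

Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. *Ann. Statist.* 44.
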